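# Distribution-Free Critical Values for Factor-Driven Two-Regime Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regime of a regression is determined by an index of $d$ factors, the limit of the likelihood ratio statistic for the index coefficients depends on the whole distribution of the factors. We show that this dependence is limited. For every factor distribution, the limit has mean between $2d$ and $4d$, and the chi-squared table with $4d+1$ degrees of freedom gives valid critical values. The constant 4 cannot be replaced by any number below $9/\sqrt6\approx3.67$. When the factors are estimated, one additional scalar carries the critical values across the phase transition. We also show that $d$ cannot be replaced by the number of restrictions: the critical value for a single coefficient can grow at least like $d^{1/3}$. The main tool is an inequality between maximized likelihood and channel capacity.

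## 1 Introduction

Consider the two-regime regression

$$
y_t=x_t'\beta_0+x_t'\delta_0\,1\{f_t'\gamma_0>0\}+\varepsilon_t,\qquad t=1,\dots,T. \tag{1.1}
$$

The vector $f_t$ consists of $d$ factors and a constant. The first element of $\gamma_0$ is normalized to one, which leaves $d$ free coefficients. Lee, Liao, Seo and Shin (2021; hereafter LLSS) studied least squares in (1.1) with a shrinking threshold effect, for factors that are either observed or estimated from a panel. With observed factors and homoskedastic errors, their likelihood ratio statistic for $\gamma_0$ converges in distribution to

$$
\xi=\sup_{g\in\mathbb R^d}\{2W(g)-\|g\|\}. \tag{1.2}
$$

Here $\|\cdot\|$ is a norm determined by the distribution of the factors on the regime boundary, and $W$ is a centered Gaussian field with $W(0)=0$ and $\mathbb E\{W(g)-W(g')\}^2=\|g-g'\|$.

When $d=1$ all norms are proportional, and Hansen (2000) tabulated the law $\mathbb P(\xi\le x)=(1-e^{-x/2})^2$. When $d\ge2$ the shape of the norm is an infinite-dimensional nuisance parameter. LLSS therefore use a bootstrap in which every replication solves mixed integer programs. We ask how much the shape can matter. Is there a useful table that depends only on the number of factors?

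Earlier work on multivariate thresholds either reproduces the limit for the data at hand or changes the estimator. The first group includes LLSS, Yu and Fan (2021) and, for a fixed threshold effect, Kang et al. (2022). The second includes the smoothed estimators of Seo and Linton (2007) and Mukherjee et al. (2020), which are asymptotically normal at a slower rate, and the smoothed posterior of Ohnishi and Li (2026). Standard chaining gives $\mathbb E\xi\le Cd$, but its constant is far too large for a table. We know of no usable distribution-free critical values for $d\ge2$.

Our main result is that, for every factor distribution,

$$
\mathbb E\,e^{\theta\xi/2}\le\Big(\frac{e^2}{1-\theta}\Big)^{\theta d},\qquad 0<\theta<1. \tag{1.3}
$$

The right side is at most the moment generating function of $\chi^2_{4d}$. We deduce that the upper quantiles of $\xi$ are at most those of $\chi^2_{4d+1}$. Thus a threshold coefficient costs at most four degrees of freedom. Hansen's law has mean three, but three per coefficient is not enough: Gaussian factors require at least $3.67$ when $d$ is large.

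We then treat estimated factors. Their estimation error rounds off the kink in the drift of (1.2) and inflates the statistic. We give one formula for the critical value that covers all three phases found by LLSS. Finally, we show that estimating nuisance threshold coefficients can round off the kink in the same way, even when the factors are observed. Consequently no table indexed only by the number of restrictions is valid.

The proof of (1.3) bounds the logarithm of the Shtarkov (1987) integral of a Gaussian location model by an average of channel capacities. This integral is also the Wills functional (Vitale, 1996). Mourtada (2023) and Liu (2025) relate such Gaussian suprema to metric and information quantities up to universal constants. We need the constant to be one, and we obtain it from the evolution variational inequality for the heat flow. A second ingredient is reverse hypercontractivity, used as in the coding converses of Liu, van Handel and Verdú (2020).

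Section 2 describes the limit. Sections 3 and 4 give critical values with known and estimated factors. Section 5 treats a single coefficient, and Section 6 concludes. All proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\Phi$ and $\phi$ for the standard normal distribution function and density. We put $z_a=\Phi^{-1}(1-a)$, and $\chi^2_{k,1-a}$ is the $(1-a)$ quantile of $\chi^2_k$.

## 2 The Limit of the Likelihood Ratio

### 2.1 The Setting

Let $\mathbb S_T(\beta,\delta,\gamma)$ be the average squared residual in (1.1), computed with estimated factors if $f_t$ is latent. For a true affine restriction $h(\gamma_0)=0$, define

$$
D_T=T\Big\{\min_{h(\gamma)=0}\mathbb S_T-\min\mathbb S_T\Big\}.
$$

Let $\mathcal V\subset\mathbb R^d$ be the subspace of directions that the restriction leaves free. A test of the whole vector has $\mathcal V=\{0\}$.

Write $f_t=(f_{1t},f_{2t}')'$ with $f_{2t}\in\mathbb R^d$, and let $\delta_0=T^{-\varphi}b_0$ with $0<\varphi<1/2$. Let $u_t=f_t'\gamma_0$ have density $p_u$, and put $\mathbb E_0[\,\cdot\,]=\mathbb E[\,\cdot\mid u_t=0]\,p_u(0)$. Define

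$$
\|g\|=\mathbb E_0\big[(\varepsilon_tx_t'b_0)^2|f_{2t}'g|\big],\qquad B(g)=\mathbb E_0\big[(x_t'b_0)^2|f_{2t}'g|\big],
$$

and let $W$ be a continuous version of the field in (1.2).

When the factors are estimated from $N$ series, let $\omega_T=\sqrt N/T^{1-2\varphi}\to\omega\in[0,\infty]$. Observed factors correspond to $\omega_T=\infty$. The estimation error in the index, multiplied by $\sqrt N$, has a limit $\mathcal Z_t$ that is $\mathcal N(0,\varsigma_t^2)$ given $(x_t,f_t)$, with $\varsigma_t>0$. The drift functions are

$$
A_\omega(g)=\mathbb E_0\Big[(x_t'b_0)^2\Big(\Big|f_{2t}'g+\frac{\mathcal Z_t}{\omega}\Big|-\Big|\frac{\mathcal Z_t}{\omega}\Big|\Big)\Big]\quad(\omega>0),\qquad
A_0(g)=\mathbb E_0\Big[(x_t'b_0)^2\,\frac{\phi(0)(f_{2t}'g)^2}{\varsigma_t}\Big].
$$

In particular, $A_\infty=B$.

**Assumption 1.**

(i) $\|\cdot\|$ is a norm on $\mathbb R^d$, and $\eta^2$ is a constant such that $\|g\|\le\eta^2B(g)$ for all $g$. With estimated factors, $K:=\mathbb E_0[(x_t'b_0)^2|\mathcal Z_t|]<\infty$.

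(ii) With $s_T=1$ if $\omega>0$ and $s_T=\omega_T^{1/3}$ if $\omega=0$,

$$
s_TD_T\ \xrightarrow{d}\ \sup_{g\in\mathbb R^d}\{2W(g)-A_\omega(g)\}-\sup_{g\in\mathcal V}\{2W(g)-A_\omega(g)\}. \tag{2.1}
$$

Part (ii) is the conclusion of Theorem 5.1 of LLSS, who give primitive conditions for it. We have changed the sign of $W$ and, for $0<\omega<1$, substituted $\omega^{2/3}g$ for $g$.

If the errors are conditionally homoskedastic, we may take $\eta^2=\operatorname{var}(\varepsilon_t)$, and $D_T/\eta^2$ is the usual likelihood ratio statistic. In general, $\eta^2$ plays the role of the heteroskedasticity correction in Hansen (2000).

### 2.2 Scaling and Two Examples

The law of $\xi$ is unchanged by an invertible linear transformation of $g$. Substituting $g/\lambda^2$ for $g$ also gives

$$
\sup_g\{2W(g)-\lambda\|g\|\}\overset d=\xi/\lambda,\qquad\lambda>0. \tag{2.2}
$$

In both examples the observations are i.i.d., $x_t=1$ and $\gamma_0=(1,0,\dots,0)'$. The variables $\varepsilon_t$ and $f_{1t}$ are standard normal, independent of each other and of $f_{2t}$.

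**Example 1 (group-specific thresholds).** Let $f_{2t}$ contain the constant and $d-1$ dummies for $d$ groups. After a linear transformation, $\|g\|=\sum_j|g_j|$. Then $\xi$ is a sum of $d$ independent copies of Hansen's variable, so

$$
\mathbb E\xi=3d,\qquad \mathbb Ee^{\theta\xi/2}=(1-\theta)^{-d}(1-\theta/2)^{-d}.
$$

**Example 2 (Gaussian factors).** Let $f_{2t}$ contain the constant and $d-1$ independent standard normal variables. On the subspace with zero intercept, $\|\cdot\|$ is a multiple of the Euclidean norm.

## 3 Critical Values with Known Factors

### 3.1 A Universal Bound

**Theorem 3.1.** *For every norm for which the field $W$ exists, and every $0<\theta<1$,*

$$
\mathbb E\,e^{\theta\xi/2}\le\Big(\frac{e^2}{1-\theta}\Big)^{\theta d}\le(1-\theta)^{-2d}.
$$

The middle expression has a pole of order $d$ at $\theta=1$, as does the exact expression in Example 1.

Chernoff's inequality would turn Theorem 3.1 into critical values that are needlessly large. We do better by using the convexity of $\xi$ as a function of $W$. For $0<a<1/2$, define

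$$
c_{d,a}=\min_{0<\theta<1}\Big\{4d+2d\log\frac1{1-\theta}+\frac{z_a^2}{\theta}\Big\}. \tag{3.1}
$$

The minimizer is the positive root of $2d\theta^2=z_a^2(1-\theta)$.

**Theorem 3.2.** *For every such norm and every $0<a<1/2$,*

$$
\mathbb P(\xi\ge c_{d,a})\le a\qquad\text{and}\qquad c_{d,a}\le\chi^2_{4d+1,1-a}.
$$

*Consequently, under Assumption 1 with $\omega=\infty$, $\limsup_T\mathbb P(D_T/\eta^2>c_{d,a})\le a$.*

Table 1 compares these bounds with the exact quantiles in Example 1. Any distribution-free table must be at least as large as the first row.

**Table 1. Critical values at the 5% level**

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Exact, Example 1 | 7.35 | 11.98 | 16.20 | 20.21 |
| $c_{d,0.05}$ | 10.26 | 16.11 | 21.56 | 26.79 |
| $\chi^2_{4d+1,0.95}$ | 11.07 | 16.92 | 22.36 | 27.59 |

### 3.2 Sharpness

By Theorem 3.1 and (2.2) with $\lambda=1/2$, the criterion in (1.2) tends to $-\infty$ as $\|g\|\to\infty$. It therefore has a maximizer $\widehat g$, which is almost surely unique by Lemma 2.6 of Kim and Pollard (1990).

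**Theorem 3.3.**

(i) *For every such norm, $2d\le\mathbb E\xi=\mathbb E\|\widehat g\|\le4d$.*

(ii) *In Example 2, $\mathbb P(\xi>cd)\to1$ as $d\to\infty$, for every $c<9/\sqrt6$.*

By part (i), the distribution of the factors can change the mean of $\xi$ by a factor of at most two. The same holds for the mean error of the limiting estimator, measured in the norm of the problem.

Since $c_{d,a}/d\to4$, part (ii) shows that for large $d$ our critical values exceed the best possible distribution-free ones by less than 9%. It also shows that a table based on $d$ independent copies of Hansen's variable has limiting size that tends to one with $d$ when the factors are Gaussian.

## 4 Critical Values with Estimated Factors

### 4.1 The Bound

With estimated factors, the drift $A_\omega$ is a second infinite-dimensional nuisance parameter. Our critical value depends on it only through the scalar

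$$
\kappa_T=\frac{K}{\eta^2\omega_T}=\frac{T}{\eta^2\sqrt N}\,\mathbb E_0\big[(x_t'\delta_0)^2|\mathcal Z_t|\big].
$$

This quantity measures the squared error contributed by observations that factor estimation moves across the true boundary. The second expression does not involve $\varphi$. Define

$$
c_{d,a}(\kappa)=\min_{0<z\le\infty}\Big\{\frac{c_{d,a}}{2\Phi(z)-1}+\kappa\big(1-e^{-z^2/2}\big)\Big\}. \tag{4.1}
$$

**Theorem 4.1.** *Let Assumption 1 hold with any $\omega\in[0,\infty]$, and let $0<a<1/2$. Then*

$$
\limsup_{T\to\infty}\ \mathbb P\big\{D_T/\eta^2>c_{d,a}(\kappa_T)\big\}\le a.
$$

The function $c_{d,a}(\cdot)$ is positive, nondecreasing and concave. Hence $\kappa_T$ may be replaced by an upper bound or by a ratio-consistent estimator. We do not study its estimation here.

### 4.2 Phase Transition

In the strong oracle phase of LLSS, $\kappa_T\to0$ and (4.1) reduces to $c_{d,a}$. On the critical boundary, $\kappa_T$ has a finite positive limit, and the critical value is larger but bounded. In the weak oracle phase, $\kappa_T\to\infty$ and

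$$
c_{d,a}(\kappa)\sim\tfrac32\big(\tfrac\pi2\big)^{1/3}c_{d,a}^{2/3}\,\kappa^{1/3}\qquad(\kappa\to\infty). \tag{4.2}
$$

This matches the normalization of $D_T$ in (2.1). The user therefore does not need to decide which phase applies.

## 5 Inference for a Single Coefficient

Theorems 3.2 and 4.1 hold for any affine restriction, but they use the total number of coefficients $d$. In a regular model, Wilks' theorem would allow us to count only the restrictions. This fails here, even with observed factors and i.i.d. normal errors.

Take Example 1 with $k$ equally likely groups, and add one factor that equals $\pm1$ with equal probabilities, independently of everything else. Then $d=k+1$. Let $\xi_{\mathcal V}$ be the limit in (2.1) for the hypothesis that the added factor has coefficient zero.

**Theorem 5.1.** *For every $0<a<1/2$ there is $c_a>0$ such that $\mathbb P(\xi_{\mathcal V}\ge c_ad^{1/3})>a$ for all sufficiently large $d$.*

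The mechanism is the one behind the weak oracle phase. Each estimated group threshold misses its true value, so the mean of the profiled criterion falls at most quadratically in the tested coefficient. Its fluctuations remain at least of Brownian size, and the balance produces a cube root.

## 6 Conclusions

The likelihood ratio for a factor-driven threshold is not asymptotically pivotal, but it can be calibrated without resampling. A chi-squared table with $4d+1$ degrees of freedom is valid for every factor distribution, and one scalar accounts for the estimation of the factors.

Two gaps remain. The best constant per coefficient for large $d$ lies between $9/\sqrt6$ and 4, and we have not determined it. The worst-case critical value for one coefficient has order between $d^{1/3}$ and $d$. In addition, our results concern shrinking threshold effects and do not cover the compound Poisson limit that arises with a fixed effect.

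## Appendix A Two Inequalities for the Gaussian Location Model

### A.1 A Roadmap of the Proof

The field $W(g)-\|g\|/2$ is the log-likelihood ratio of a Gaussian location model. The proof of Theorem 3.1 has three parts.

1. Lemma A.1 bounds the integral of the maximized likelihood by capacities at lower noise levels.
2. Lemma A.2 bounds an exponential moment of the likelihood ratio by that integral, less a capacity at a higher noise level.
3. In our model, lowering the noise is equivalent to enlarging the parameter set. Capacity grows at most like $d$ times the logarithm of the radius, so the difference of the capacities can be bounded by telescoping. The shape of the norm drops out.

### A.2 Notation and Cited Results

Let $Z\sim\mathcal N(0,I_n)$, and let $p_s$ be the density of $s+Z$. For a finite set $\mathcal S\subset\mathbb R^n$, define

$$
\mathrm{Sh}(\mathcal S)=\int\max_{s\in\mathcal S}p_s(y)\,dy,\qquad 
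\mathrm{Cap}(\mathcal S,v)=\sup I(S;S+\sqrt v\,Z).
$$

Here $I$ is mutual information, and the supremum is over $\mathcal S$-valued $S$ independent of $Z$. Capacity depends on $\mathcal S$ only through its pairwise distances.

We write $H$ for differential entropy and $\mathrm{KL}$ for relative entropy. For every density $q$,

$$
I(S;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid S}\,\|\,q). \tag{A.1}
$$

Let $\mathcal T(X,Y)$ be the minimum of $\mathbb E|X-Y|^2$ over couplings of the two laws. We use the following published results.

**(F1) Evolution variational inequality** (Ambrosio, Gigli and Savaré, 2008, Chapter 11). Let $X$ and $Y$ have finite second moments, with $H(Y)$ finite and $X$ independent of $Z$. For $0<v_1<v_2$,

$$
\mathcal T(X+\sqrt{v_2}Z,Y)-\mathcal T(X+\sqrt{v_1}Z,Y)\le\int_{v_1}^{v_2}\{H(X+\sqrt vZ)-H(Y)\}\,dv.
$$

**(F2) Reverse hypercontractivity** (Borell, 1982). Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\sqrt{1-\theta}\,I_n$, where $0<\theta<1$. For positive integrable $F$,

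$$
\theta^{-1}\log\mathbb E\,F(Z)^\theta\le\mathbb E\log\mathbb E[F(Z)\mid Z'].
$$

**(F3) Ehrhard's inequality** (Ehrhard, 1983). If $F:\mathbb R^n\to\mathbb R$ is convex, then $x\mapsto\Phi^{-1}(\mathbb P\{F(Z)\le x\})$ is concave. Equivalently, $F(Z)$ has the law of $\psi(Z_1)$ for a convex nondecreasing $\psi$ and a scalar standard normal $Z_1$.

### A.3 The Inequalities

**Lemma A.1.** *For every finite $\mathcal S\subset\mathbb R^n$,*

$$
\log\mathrm{Sh}(\mathcal S)\le\int_0^1\mathrm{Cap}(\mathcal S,u^2)\,du.
$$

*Proof.* Let $Y$ have density $q=\max_sp_s/\mathrm{Sh}(\mathcal S)$. Let $S$ be the point of $\mathcal S$ nearest to $Y$, and put $\Delta=\mathbb E|Y-S|^2$. Since $q(Y)=p_S(Y)/\mathrm{Sh}(\mathcal S)$,

$$
H(Y)-H(Z)=\log\mathrm{Sh}(\mathcal S)+\frac{\Delta-n}{2}. \tag{A.2}
$$

Take $Z$ independent of $S$, and define

$$
J(u)=I(S;S+uZ)=H(S+uZ)-H(Z)-n\log u.
$$

This function is bounded and continuous on $(0,\infty)$. Let $C(u)$ be the maximum of $\mathbb E[(S+uZ)'Y]$ over couplings of the law of $S+uZ$ with the law of $Y$. It is Lipschitz with constant $(n\,\mathbb E|Y|^2)^{1/2}$. For every $\lambda>0$,

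$$
\mathcal T(S+uZ,\lambda Y)=\mathbb E|S|^2+nu^2+\lambda^2\,\mathbb E|Y|^2-2\lambda C(u).
$$

Let $u>0$ be a point at which $C$ is differentiable. Applying (F1) to $S$ and $\lambda Y$ gives

$$
2nu-2\lambda C'(u)\le2u\{H(S+uZ)-H(Y)-n\log\lambda\}
$$

for every $\lambda>0$. Optimizing over $\lambda$ would give the dimensional form of (F1) in Erbar, Kuwada and Sturm (2015). We simply take $\lambda=u$, which yields

$$
C'(u)\ge n+H(Y)-H(Z)-J(u).
$$

Integrating over $(0,1)$ and using (A.2),

$$
C(1)-C(0)\ge\log\mathrm{Sh}(\mathcal S)+\frac{\Delta+n}{2}-\int_0^1J(u)\,du. \tag{A.3}
$$

On the other hand, $C(1)\le\frac12(\mathbb E|S|^2+n+\mathbb E|Y|^2)$, and the original coupling gives $C(0)\ge\mathbb E[S'Y]$. Hence $C(1)-C(0)\le(\Delta+n)/2$. The lemma follows from (A.3) and $J(u)\le\mathrm{Cap}(\mathcal S,u^2)$. ∎

**Lemma A.2.** *Let $\mathcal S_0$ be a nonempty subset of the finite set $\mathcal S$, and let $0<\theta<1$. Write $\mathbb E_s$ for expectation under $Y\sim p_s$. Then*

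$$
\min_{s\in\mathcal S_0}\ \frac1\theta\log\mathbb E_s\Big[\max_{r\in\mathcal S}\frac{p_r(Y)}{p_s(Y)}\Big]^\theta
\le\log\mathrm{Sh}(\mathcal S)-\mathrm{Cap}\Big(\mathcal S_0,\frac1{1-\theta}\Big).
$$

*Proof.* With $q$ as in the previous proof, $\max_rp_r/p_s=\mathrm{Sh}(\mathcal S)\,q/p_s$. Let $\widetilde p_s$ and $\widetilde q$ be the convolutions of $p_s$ and $q$ with $\mathcal N(0,\frac{\theta}{1-\theta}I_n)$. Let $\widetilde Y$ be $Y$ plus independent noise with that distribution.

Under $\mathbb E_s$, the vectors $Y-s$ and $\sqrt{1-\theta}\,(\widetilde Y-s)$ satisfy the hypothesis of (F2). By Bayes' formula,

$$
\mathbb E_s\big[(q/p_s)(Y)\mid\widetilde Y\big]=(\widetilde q/\widetilde p_s)(\widetilde Y).
$$

Therefore

$$
\frac1\theta\log\mathbb E_s\big[(q/p_s)(Y)\big]^\theta\le-\mathrm{KL}(\widetilde p_s\,\|\,\widetilde q).
$$

The density $\widetilde p_s$ is that of $\mathcal N(s,(1-\theta)^{-1}I_n)$. By (A.1), the largest of these relative entropies over $s\in\mathcal S_0$ is at least $\mathrm{Cap}(\mathcal S_0,(1-\theta)^{-1})$. ∎

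## Appendix B Proofs for Section 3

Let $s_g$ denote $W(g)$ regarded as a vector in the Hilbert space $L^2$. Then $s_0=0$ and $|s_g-s_{g'}|^2=\|g-g'\|$. For finite $G\subset\mathbb R^d$, we identify $\mathcal S_G=\{s_g:g\in G\}$ with a subset of a Euclidean space. Put $\mathbb B_R=\{g:\|g\|\le R\}$ and $L(\theta)=-\log(1-\theta)$.

### B.1 Proof of Theorem 3.1

*Step 1: the capacity of a ball.* Define the nondecreasing function

$$
\mathcal C(R)=\sup\{\mathrm{Cap}(\mathcal S_G,1):G\subset\mathbb B_R\text{ finite}\}.
$$

The sets $\mathcal S_G/\sqrt v$ and $\mathcal S_{G/v}$ have the same pairwise distances. Hence

$$
\sup_{G\subset\mathbb B_R}\mathrm{Cap}(\mathcal S_G,v)=\mathcal C(R/v). \tag{B.1}
$$

For $R\ge1$, a volume comparison shows that $\mathbb B_R$ is covered by at most $(3R)^d$ translates of $\mathbb B_1$. Apply (A.1) with $q$ the uniform mixture of the densities $p_{s_c}$ over their centers $c$. Since $\mathrm{KL}(p_{s_g}\|p_{s_c})=\|g-c\|/2$, we obtain

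$$
0\le\mathcal C(R)\le d\log(3R)+\tfrac12,\qquad R\ge1. \tag{B.2}
$$

*Step 2: a difference of capacities.* Fix $r>0$ and a finite set $F\subset\mathbb B_r$ containing 0. Put

$$
\xi_F=\max_{h\in F}\{2W(h)-\|h\|\},\qquad \ell=\theta^{-1}\log\mathbb Ee^{\theta\xi_F/2}.
$$

Let $G\subset\mathbb B_R$ be finite, and let $g\in G$. When $Y\sim p_{s_g}$,

$$
\log\frac{p_{s_{g+h}}(Y)}{p_{s_g}(Y)}=(Y-s_g)'(s_{g+h}-s_g)-\frac{\|h\|}{2},\qquad h\in F.
$$

Because $W$ has stationary increments, this family has the joint law of $\{W(h)-\|h\|/2\}_{h\in F}$.

Apply Lemma A.2 with $\mathcal S_0=\mathcal S_G$ and $\mathcal S=\mathcal S_{G+F}$. Each term in the minimum is at least $\ell$. Now use Lemma A.1 and (B.1), and take the supremum over $G$. This gives

$$
\ell\le\int_0^1\mathcal C\Big(\frac{R+r}{u^2}\Big)du-\mathcal C\big((1-\theta)R\big)\qquad\text{for all }R>0. \tag{B.3}
$$

*Step 3: telescoping.* Fix $\epsilon>0$ and $R_0=\max(1,r/\epsilon)$. Let $U$ be uniform on $(0,1)$, and put

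$$
V=\frac{1+\epsilon}{(1-\theta)U^2}\ge1.
$$

Replacing $R$ by $R/(1-\theta)$ in (B.3) gives

$$
\ell\le\mathbb E\,\mathcal C(RV)-\mathcal C(R)\qquad\text{for all }R\ge R_0.
$$

Let $V_1,V_2,\dots$ be independent copies of $V$. Apply the last inequality at $R=R_0V_1\cdots V_{j-1}$, take expectations, and sum over $j\le m$. By (B.2),

$$
m\ell\le\mathbb E\,\mathcal C(R_0V_1\cdots V_m)\le d\log(3R_0)+\tfrac12+md\,\mathbb E\log V.
$$

Here $\mathbb E\log V=\log(1+\epsilon)+L(\theta)+2$. Letting $m\to\infty$ and then $\epsilon\to0$, we obtain

$$
\log\mathbb Ee^{\theta\xi_F/2}\le\theta d\{2+L(\theta)\}. \tag{B.4}
$$

Let $F$ increase to a countable dense set. Monotone convergence gives the first inequality of the theorem.

The second inequality is equivalent to $L(\theta)\ge2\theta/(2-\theta)$. Both sides vanish at zero, and their derivatives satisfy $1/(1-\theta)\ge4/(2-\theta)^2$. ∎

### B.2 Proof of Theorem 3.2

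*Step 1: the quantile bound.* For finite $F$, the variable $\xi_F$ is a convex function of a standard Gaussian vector. By (F3), $\xi_F\overset d=\psi(Z_1)$ with $\psi$ convex and nondecreasing.

We use Jensen's inequality, followed by the entropy inequality $\mathbb E_QX\le\log\mathbb E_Pe^X+\mathrm{KL}(Q\|P)$ with $Q=\mathcal N(z,1)$ and $P=\mathcal N(0,1)$. They give

$$
\psi(z)\le\mathbb E\psi(Z_1+z)\le\frac2\theta\Big\{\log\mathbb Ee^{\theta\xi_F/2}+\frac{z^2}2\Big\}.
$$

By (B.4), $\psi(z_a)\le c_{d,a}$, so $\mathbb P(\xi_F>c_{d,a})\le a$. Increasing $F$ gives $\mathbb P(\xi>c_{d,a})\le a$.

For $a<a'<1/2$ we have $c_{d,a'}<c_{d,a}$, and hence $\mathbb P(\xi\ge c_{d,a})\le a'$. Letting $a'\downarrow a$ proves the first claim.

*Step 2: comparison with the chi-squared law.* Put $k=2d$, and define the increasing bijection

$$
\rho(x)=\operatorname{sgn}(x-k)\sqrt{2\{x-k-k\log(x/k)\}}
$$

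from $(0,\infty)$ to $\mathbb R$. Let $x_a=\rho^{-1}(z_a)>k$ and $\theta=1-k/x_a$. Since $\theta\{2+L(\theta)\}\le2L(\theta)$,

$$
c_{d,a}\le\frac2\theta\Big\{kL(\theta)+\frac{z_a^2}{2}\Big\}=2x_a.
$$

The variable $\rho^{-1}(Z_1)$ has density proportional to $x^ke^{-x}(1-k/x)/\rho(x)$. Divide this by the $\mathrm{Gamma}(k+\frac12)$ density. With $w=x/k$, the square of the ratio is proportional to

$$
\frac{w+w^{-1}-2}{w-1-\log w}.
$$

The numerator and denominator vanish at $w=1$, and the ratio of their derivatives is $1+1/w$, which is decreasing. By the monotone form of l'Hôpital's rule, the density ratio is decreasing on $(0,\infty)$.

Thus $\rho^{-1}(Z_1)$ is stochastically smaller than $\mathrm{Gamma}(k+\frac12)$, which is the law of $\frac12\chi^2_{4d+1}$. It follows that $2x_a\le\chi^2_{4d+1,1-a}$.

*Step 3: the test.* When $\omega=\infty$, the limit in (2.1) is at most $\sup_g\{2W(g)-\|g\|/\eta^2\}$, because $0\in\mathcal V$. By (2.2), this bound has the law of $\eta^2\xi$. The portmanteau theorem completes the proof. ∎

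### B.3 Proof of Theorem 3.3(i)

Put $\mu=\mathbb E\xi>0$. Letting $\theta\to0$ in Theorem 3.1 gives $\mu\le4d$.

For every $\lambda>0$,

$$
\sup_g\{2W(g)-\lambda\|g\|\}\ge\xi+(1-\lambda)\|\widehat g\|.
$$

By (2.2), $\mu/\lambda\ge\mu+(1-\lambda)\,\mathbb E\|\widehat g\|$. Letting $\lambda\to1$ from each side gives $\mathbb E\|\widehat g\|=\mu$.

For the lower bound, fix $\epsilon\in(0,1)$ and $R>\mu$. Let $G$ be a maximal subset of $\mathbb B_R$ whose pairwise distances exceed $2\mu/\epsilon$. Then $\#G\ge(\epsilon R/2\mu)^d$. Draw $g_0$ uniformly from $G$, and for $\tau>0$ observe

$$
Y_\tau(g)=\sqrt\tau\,\langle s_{g_0},s_g\rangle+W(g),\qquad g\in\mathbb R^d.
$$

The values on $G$ are sufficient, and they are equivalent to observing $\sqrt\tau\,s_{g_0}+Z$.

Let $\widetilde g$ maximize $2Y_\tau(g)-\sqrt\tau\|g\|$. This criterion equals $2W(g)-\sqrt\tau\|g-g_0\|$ plus a constant, so $\widetilde g-g_0\overset d=\widehat g/\tau$. The estimator $s_{\widetilde g}$ of $s_{g_0}$ therefore has mean squared error $\mu/\tau$. The estimator 0 has mean squared error at most $R$. Hence the minimum mean squared error satisfies $\mathrm{mmse}(\tau)\le\min(R,\mu/\tau)$.

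The identity $I(g_0;Y_1)=\frac12\int_0^1\mathrm{mmse}(\tau)\,d\tau$ of Guo, Shamai and Verdú (2005) now gives

$$
I(g_0;Y_1)\le\frac\mu2\Big(1+\log\frac R\mu\Big).
$$

At $\tau=1$, Markov's inequality shows that the point of $G$ nearest to $\widetilde g$ equals $g_0$ with probability at least $1-\epsilon$. By Fano's inequality,

$$
I(g_0;Y_1)\ge(1-\epsilon)\,d\log\frac{\epsilon R}{2\mu}-\log2.
$$

Divide both bounds by $\log R$, let $R\to\infty$, and then let $\epsilon\to0$. This gives $\mu\ge2d$. ∎

### B.4 Proof of Theorem 3.3(ii)

We use the ground state formula for spherical spin glasses.

**(F4)** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Let $\nu(q)=\sum_{p=2}^Pa_pq^p$ with $a_p\ge0$. Let $X_n$ be a centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\nu(g'h)$. For $b\ge0$ and a unit vector $e$,

$$
\lim_{n\to\infty}\mathbb E\max_{|g|=1}\Big\{\frac{X_n(g)}{\sqrt n}+b\,e'g\Big\}
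=\inf_m\ \frac12\Big\{b^2m(0)+\int_0^1\Big(\nu''m+\frac1m\Big)dq\Big\}.
$$

The infimum is over positive, nonincreasing, concave functions $m$ on $[0,1]$.

In Example 2, restrict $g$ to the subspace with zero intercept, which has dimension $n=d-1$. Rescale it so that $\|g\|=|g|$. On the unit sphere, $W$ has covariance $\bar\nu(g'h)$, where

$$
\bar\nu(q)=1-\sqrt{(1-q)/2}=\sum_{p\ge0}a_pq^p,\qquad a_p\ge0.
$$

Its derivatives are

$$
\bar\nu'(q)=\frac{(1-q)^{-1/2}}{2\sqrt2},\qquad\bar\nu''(q)=\frac{(1-q)^{-3/2}}{4\sqrt2}.
$$

Let $M_n=\max_{|g|=1}W(g)$. Write $W$ as a sum of independent fields with covariances $a_p(g'h)^p$. By Jensen's inequality, keeping only $1\le p\le P$ does not increase the expected maximum.

The term $p=1$ is $\sqrt{a_1}\,Z'g$. By rotation invariance and $|Z|/\sqrt n\to1$ in $L^1$, it acts as the linear term in (F4) with $b^2=a_1$. Let $\nu$ consist of the terms $2\le p\le P$.

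At $q_0=2/3$ we have $\bar\nu'(q_0)=q_0\bar\nu''(q_0)$. Comparing the power series term by term,

$$
a_1=\int_0^{q_0}\{\bar\nu''(q_0)-\bar\nu''(q)\}\,dq\ge\int_0^{q_0}\{\nu''(q_0)-\nu''(q)\}\,dq.
$$

Since $m(0)\ge m(q)$, the functional in (F4) is at least

$$
\frac12\int_0^1\Big\{\nu''(q\vee q_0)\,m(q)+\frac1{m(q)}\Big\}dq\ \ge\ \int_0^1\sqrt{\nu''(q\vee q_0)}\,dq.
$$

Letting $P\to\infty$,

$$
\liminf_{n\to\infty}\frac{\mathbb EM_n}{\sqrt n}\ge\int_0^1\sqrt{\bar\nu''(q\vee q_0)}\,dq
=\frac{2\cdot3^{-1/4}+4\cdot3^{-1/4}}{(4\sqrt2)^{1/2}}=\Big(\frac9{\sqrt6}\Big)^{1/2}.
$$

Finally, restrict (1.2) to the sphere of radius $(\mathbb EM_n)^2$. The restricted supremum has the law of $2(\mathbb EM_n)M_n-(\mathbb EM_n)^2$. The Gaussian Poincaré inequality gives $\operatorname{var}(M_n)\le1$, so this variable equals $(\mathbb EM_n)^2\{1+o_P(1)\}$. ∎

## Appendix C Proof for Section 4

Write $c=c_{d,a}$. Since $0\in\mathcal V$, the limit in (2.1), divided by $\eta^2$, is at most

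$$
\zeta=\eta^{-2}\sup_g\{2W(g)-A_\omega(g)\}.
$$

*Step 1: the case $\omega>0$.* For $b\ge0$, $\varsigma\ge0$ and $0<z\le\infty$,

$$
\mathbb E|b+\varsigma Z_1|\ge\mathbb E\big[(b+\varsigma Z_1)\operatorname{sgn}(Z_1+z)\big]=\{2\Phi(z)-1\}\,b+e^{-z^2/2}\,\mathbb E|\varsigma Z_1|.
$$

Apply this conditionally on $(x_t,f_t)$ with $b=|f_{2t}'g|$, using the symmetry of $\mathcal Z_t$. Together with $B(g)\ge\|g\|/\eta^2$, it gives

$$
A_\omega(g)\ge\frac{2\Phi(z)-1}{\eta^2}\,\|g\|-\frac K\omega\big(1-e^{-z^2/2}\big).
$$

Put $\kappa=K/(\eta^2\omega)$. By (2.2), $\zeta$ is stochastically smaller than

$$
\frac{\xi}{2\Phi(z)-1}+\kappa\big(1-e^{-z^2/2}\big).
$$

Choose $z$ to attain the minimum in (4.1). Theorem 3.2 then gives $\mathbb P\{\zeta\ge c_{d,a}(\kappa)\}\le a$. Since $\kappa_T\to\kappa$ and $c_{d,a}(\cdot)$ is Lipschitz, the portmanteau theorem proves the claim.

*Step 2: proof of (4.2).* Taking $z=\kappa^{-1/3}$ shows that $c_{d,a}(\kappa)=O(\kappa^{1/3})$. The minimizing $z$ must therefore tend to zero as $\kappa\to\infty$. For $z\to0$, the objective in (4.1) equals

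$$
\{1+o(1)\}\Big\{\frac{c}{2\phi(0)z}+\frac{\kappa z^2}2\Big\}.
$$

The minimum over $z$ of the second factor is $\frac32(\pi/2)^{1/3}c^{2/3}\kappa^{1/3}$, which proves (4.2).

*Step 3: the case $\omega=0$.* The inequality $b^2/\varsigma\ge2z|b|-\varsigma z^2$ and the identity $\mathbb E|\varsigma Z_1|=2\phi(0)\varsigma$ give

$$
A_0(g)\ge\frac{2\phi(0)z}{\eta^2}\,\|g\|-\frac{Kz^2}{2}.
$$

As in Step 1, it follows that $\mathbb P(\zeta\ge c_*)\le a$, where

$$
c_*=\min_{z>0}\Big\{\frac{c}{2\phi(0)z}+\frac{Kz^2}{2\eta^2}\Big\}.
$$

By Step 2, $\omega_T^{1/3}c_{d,a}(\kappa_T)\to c_*$. The portmanteau theorem applied to (2.1) completes the proof of Theorem 4.1. ∎

## Appendix D Proof for Section 5

After a linear transformation, the parameter is $(s,v_1,\dots,v_k)$, the restriction is $s=0$, and

$$
\|(s,v)\|=\sum_{j=1}^k\big(|v_j+s|+|v_j-s|\big).
$$

Let $B^+$ and $B^-$ be independent two-sided standard Brownian motions. Define

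$$
X^\pm(v)=B^\pm(v)-\frac{|v|}2,\qquad P(s)=\sup_v\{X^+(v+s)+X^-(v-s)\},\qquad\Delta(s)=P(s)-P(0).
$$

For each fixed $s$,

$$
\xi_{\mathcal V}\ge2\sum_{j=1}^k\Delta_j(s), \tag{D.1}
$$

where the $\Delta_j(s)$ are independent copies of $\Delta(s)$. Their fourth moments are bounded uniformly in $0<s\le1$, because

$$
X^+(s)+X^-(-s)\le P(s)\le\sup X^++\sup X^-.
$$

Let $Y=X^++X^-$, and let $\widehat v$ be its maximizer. We use two classical facts about Brownian motion with a two-sided linear drift.

- The variable $\widehat v$ has a bounded density (Bhattacharya and Brockwell, 1976).
- The variables $\{Y(\widehat v)-Y(\widehat v\pm s)\}/\sqrt s$ are tight as $s\downarrow0$, because the path rescaled around its maximum converges to a two-sided three-dimensional Bessel process (Asmussen, Glynn and Pitman, 1995).

*Step 1: the mean.* The process $v\mapsto B^+(v+s)-B^+(s)+B^-(v-s)-B^-(-s)$ has the law of $B^++B^-$. Also, $(|v+s|+|v-s|)/2=\max(|v|,s)$. Hence

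$$
\mathbb EP(s)=\mathbb E\sup_v\{Y(v)-(s-|v|)_+\}.
$$

Evaluating at $\widehat v$ gives, for a constant $C_1$,

$$
-C_1s^2\le-s\,\mathbb P(|\widehat v|\le s)\le\mathbb E\Delta(s)\le0. \tag{D.2}
$$

*Step 2: the variance.* The process $D=B^+-B^-$ is independent of $Y$. Evaluating the supremum that defines $P(s)$ at $\widehat v$,

$$
\Delta(s)\ge\frac{D(\widehat v+s)-D(\widehat v-s)}2-\Big\{Y(\widehat v)-\frac{Y(\widehat v+s)+Y(\widehat v-s)}2\Big\}.
$$

The first term is $\mathcal N(0,s)$ and is independent of $Y$. The term in braces is $O_P(\sqrt s)$. Thus $\mathbb P\{\Delta(s)\ge\sqrt s\}\ge c_1>0$ for all small $s$. Since $\mathbb E\Delta(s)\le0$,

$$
\operatorname{var}\Delta(s)\ge c_1s. \tag{D.3}
$$

*Step 3: summation.* Take $s=\epsilon k^{-1/3}$. By (D.2) and (D.3), the sum $\sum_j\Delta_j(s)$ has mean at least $-C_1\epsilon^2k^{1/3}$ and standard deviation at least $\sqrt{c_1\epsilon}\,k^{1/3}$. Its fourth-moment Lyapunov ratio is $O(1/(ks^2))\to0$. By the central limit theorem, for $0<z<z_a$,

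$$
\liminf_{k\to\infty}\mathbb P\Big\{\sum_{j=1}^k\Delta_j(s)\ge\big(z\sqrt{c_1\epsilon}-C_1\epsilon^2\big)k^{1/3}\Big\}\ge1-\Phi(z)>a.
$$

The coefficient of $k^{1/3}$ is positive for small $\epsilon$. Together with (D.1) and $d=k+1$, this proves Theorem 5.1. ∎
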